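# Core entropy and the simplest inner mappings in the Thurston class of a rational map

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every postcritically finite rational map of degree at least two, we find the least growth rate of periodic points and the least topological entropy among the inner mappings in its Thurston class. For a polynomial, the least growth rate is the core entropy. The core entropy is also the least entropy among mappings whose periodic points do not accumulate at infinity. This restriction is essential: every polynomial class contains a mapping of entropy zero.

**Keywords:** inner mappings, Thurston equivalence, core entropy, periodic points, nonwandering set

**UDC** 517.938.5

Let $g:S^2\to S^2$ be an inner mapping, that is, a continuous, open, finite-to-one surjection. By Stoilow's theorem it is a branched covering. We consider orientation-preserving mappings of degree $d\ge2$. Write $h(g)$ for the topological entropy, and put
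$$\operatorname{per}(g)=\limsup_{n\to\infty}\tfrac1n\log\#\operatorname{Fix}(g^n).$$

Vlasenko [1] constructed infinitely many non-conjugate inner mappings whose nonwandering set consists of one sink and one source. All of them are Thurston equivalent to $z^2$. So a deformation that turns the branch point $\infty$ into a source can destroy all the chaotic dynamics of $z^2$. We ask how much dynamics must survive in other Thurston classes. For homeomorphisms, the corresponding question is answered by Nielsen–Thurston theory, in which pseudo-Anosov maps are the minimizers [2], [3].

Earlier results concern the bound $\log d$. For $C^1$ mappings, $h(g)\ge\log d$ [4]. Shub asked when $\operatorname{per}(g)\ge\log d$; see the survey [5]. This inequality holds for expanding Thurston maps [6]. The closest work is [7], which proves it for Thurston maps with non-hyperbolic orbifold, except those with two totally invariant fixed critical points. The case of hyperbolic orbifolds is raised in [5, §4].

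For polynomials, the correct bound turns out to be Thurston's *core entropy* $h_c(f)$, the entropy on the Hubbard tree [8], [9]. Denote the Thurston class of $f$ by $[f]$.

**Theorem 1.** *Let $f$ be a postcritically finite polynomial of degree $d\ge2$.*

*(a) Every $g\in[f]$ satisfies $\operatorname{per}(g)\ge h_c(f)$.*

*(b) If the periodic points of $g\in[f]$ in $\mathbb C$ form a bounded set, then $h(g)\ge h_c(f)$. This applies whenever $\infty$ is a sink or a source of $g$.*

*(c) Some $g_*\in[f]$ has a source at $\infty$ and satisfies $\operatorname{per}(g_*)=h(g_*)=h_c(f)$. If $h_c(f)=0$, its nonwandering set is finite.*

*(d) Some $g_0\in[f]$ has $h(g_0)=0$.*

**Theorem 2.** *Let $f$ be a postcritically finite rational map of degree $d\ge2$. The minima of $\operatorname{per}$ and $h$ over $[f]$ are attained and have the following values.*

| $f$, up to Möbius conjugacy | $\min\operatorname{per}$ | $\min h$ |
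|---|---|---|
| a polynomial | $h_c(f)$ | $0$ |
| $z^{-d}$ | $\log d$ | $0$ |
| any other map | $\log d$ | $\log d$ |

**Corollary.** *A postcritically finite rational map of degree at least two is Thurston equivalent to an inner mapping with finite nonwandering set if and only if it is conjugate to a polynomial of core entropy zero.*

By [10, Theorem 1.1], these are exactly the postcritically finite polynomials in the main molecule. For example, $z^2-1$ has a hyperbolic orbifold, and its mapping $g_*$ has just four nonwandering points.

By the Berstein–Levy theorem [11, Ch. 10], a finite-degree branched covering of the plane whose critical points are all periodic is Thurston equivalent to a polynomial. Theorem 1 therefore applies to all such coverings. We do not determine the minima for classes that contain no rational map.

## Preliminaries.

**Definition 1.** An inner mapping $f$ is *postcritically finite* if the union $Q$ of the forward orbits of its critical values is finite. Its *Thurston class* $[f]$ consists of the mappings $f\circ\varphi$, where $\varphi$ is a homeomorphism isotopic to the identity relative to $Q$.

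Up to topological conjugacy, these are all the mappings Thurston equivalent to $f$.

**Definition 2.** A point is *exceptional* for $g$ if it lies in a finite set $E$ with $g^{-1}(E)=E$. An exceptional fixed point is a *sink* if it attracts a neighbourhood. It is a *source* if the iterated preimages of some neighbourhood shrink to it.

A rational map with an exceptional point is conjugate to a polynomial or to $z^{-d}$. For this and other standard facts on rational maps, see [12].

Let $f$ be a postcritically finite polynomial and put $P=Q\setminus\{\infty\}$. If $P$ is one point, then $f$ is conjugate to $z^d$ and $h_c(f)=0$. In this case Theorem 1 follows from the example $se^{i\theta}\mapsto\frac s2e^{id\theta}$. So we assume $\#P\ge2$.

The regulated hull $T$ of $P$ in the filled Julia set is a finite tree with endpoints in $P$, and $f(T)\subset T$ [13].

**Definition 3.** The *core entropy* is $h_c(f)=h(f|_T)$.

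The Hubbard tree is often taken to include all critical points. That larger tree is mapped into $T$ and has the same entropy.

Let $V$ consist of $P$, the branch points of $T$ and the critical points on $T$. Then $f(V)\subset V$. The *edges* are the components of $T\setminus V$, each parametrized by $(0,1)$.

Let $\mathcal A$ be the set of components of $T\setminus f^{-1}(V)$. Each $a\in\mathcal A$ lies in an edge $a^-$ and is mapped homeomorphically onto an edge $a^+$, with orientation sign $\varepsilon_a=\pm1$. Regard $a$ as an arrow $a^-\to a^+$ of a directed graph. Let $M$ be the adjacency matrix of this graph and $\lambda\ge1$ its spectral radius. Then $h_c(f)=\log\lambda$; see [10, §2].

The Riemann map of $S^2\setminus T$ gives radial coordinates $(\theta,u)\in S^1\times(0,\infty)$ on $\mathbb C\setminus T$. Put $u=0$ on $T$, and let $r:\mathbb C\to T$ be the retraction along rays. For each edge $e$, identify $r^{-1}(e)$ with $e\times\mathbb R$ by positively oriented coordinates $(t,x)$, where $t=r$ and $|x|=u$.

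## Construction of the minimizing mappings.

Let $I_e\subset e$ be the closed middle third of $e$. Put $I=\bigcup I_e$ and $U=T\setminus I$.

Move the points of $(T\cap f^{-1}V)\setminus V$ into $\operatorname{int}I$ by a homeomorphism of $T$ fixing $V$. Let $a'$ be the new position of $a$. Choose nondegenerate closed intervals
$$J_a\subset\operatorname{int}J_a',\qquad J'_a\subset a'\cap\operatorname{int}I,$$
and denote their unions by $J$ and $J'$.

Define $\sigma:T\to T$ as follows. It maps $a'$ onto $a^+$ with sign $\varepsilon_a$, maps $J_a$ affinely onto $I_{a^+}$, and is affine on both components of $a'\setminus J_a$.

Then $\sigma^{-1}(I)=J$, and $\sigma$ is expanding on $J$. Also $\sigma(\overline U)\subset U$, and on $\overline U$ the distance to $V$ is contracted by a fixed factor. Put $\Sigma_m=\sigma^{-m}(I)$, so that $\Sigma_{m+1}\subset\operatorname{int}\Sigma_m$. On $\Sigma=\bigcap\Sigma_m$, the map $\sigma$ is the shift on infinite paths of our graph.

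**Lemma 1.** *There is $f_0\in[f]$ such that $f_0|_T=\sigma$ and $f_0(t,x)=(\sigma t,\varepsilon_ax)$ on each $J'_a\times\mathbb R$.*

*Proof.* The strip $a^+\times\mathbb R$ contains no critical value. Let $\beta_a$ be the inverse branch of $f$ on this strip that sends $a^+$ to $a$. Put $\varphi=\beta_a\circ\sigma$ on $a'$, and put $\varphi(t,x)=\beta_a(\sigma t,\varepsilon_ax)$ on $J'_a\times\mathbb R$.

On $T$ this defines a homeomorphism fixing $V$. On the strips it preserves orientation. The images of the strips are disjoint. Since $f(T)\subset T$, each image meets $T$ only in $\varphi(J'_a)$.

Cut the sphere along $T$ to obtain a closed disc centred at $\infty$. The half-strips become triangles with disjoint bases on the boundary, meeting only at $\infty$. So do their images, in the same cyclic order. The Schoenflies theorem extends $\varphi$ over the complementary Jordan domains.

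By the Alexander trick, $\varphi$ is isotopic relative to $T\cup\{\infty\}$ to the radial extension of $\varphi|_T$. That extension is isotopic to the identity relative to $V\cup\{\infty\}$. Take $f_0=f\circ\varphi$. ∎

Choose a homeomorphism $\rho$ of $[0,\infty)$ such that $\rho(s)\le s/2$, and $u(f_0z)\le s/2$ whenever $u(z)\le\rho(s)$. For instance, take the inverse of $s\mapsto2s+2\max_{u(z)\le s}u(f_0z)$. Choose also a continuous $b:T\to[0,1]$ equal to $1$ on $J$ and to $0$ off $\operatorname{int}J'$.

The construction has two parameters, both continuous functions on $T$:

- $c:T\to[\frac14,1]$, equal to $\frac14$ off $J$;
- $\psi:T\to[-\delta,\delta]$.

Let $\tau_1$ preserve each ray and replace $u$ by $bcu+(1-b)\rho(u)$, with $b$ and $c$ evaluated at the foot of the ray. Let $\tau_2(t,x)=(t,x+b(t)\psi(t))$ on $J'\times\mathbb R$, and let $\tau_2$ be the identity elsewhere. Linear interpolation gives isotopies from both maps to the identity relative to $Q$. Hence $g=f_0\tau_1\tau_2\in[f]$, and
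$$
\begin{aligned}
g(t,x)&=\big(\sigma t,\ \varepsilon_a\,c(t)\,(x+\psi(t))\big) &&\text{for } t\in J_a,\\
u(gz)&\le (u(z)+\delta)/2 &&\text{for } r(z)\in J'\setminus J,\\
u(gz)&\le u(z)/2 &&\text{for } r(z)\notin J'.
\end{aligned}\tag{1}
$$

There is $\eta>0$, independent of $c$ and $\psi$, such that
$$r(z)\notin J,\quad u(z)\le\eta\quad\Longrightarrow\quad r(gz)\in U.\tag{2}$$
Indeed, over $J'$ we have $r\circ g=\sigma\circ r$. Over $T\setminus\operatorname{int}J'$ the map $g$ does not depend on the parameters, and $\sigma(T\setminus\operatorname{int}J')$ is a compact subset of $U$.

The open set $N=\{z:r(z)\in U,\ u(z)<\eta\}$ therefore satisfies $g(\overline N)\subset N$. By (1), its attractor $\bigcap g^n(\overline N)$ lies in $\overline U$. There $g=\sigma$ contracts towards $V$, so the attractor lies in $V$. Consequently, *a point whose orbit enters $N$ is wandering unless it belongs to $V$.*

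*Proof of Theorem 1(c).* Let $g_*$ correspond to $c\equiv\frac14$, $\psi\equiv0$ and $\delta=0$. Then $g_*|_T=\sigma$, and $u\circ g_*\le u/2$ on $\mathbb C$. So $\infty$ is a source, and the nonwandering set lies in $\{\infty\}\cup V\cup\Sigma$. It follows that $h(g_*)=\log\lambda$ and $\#\operatorname{Fix}(g_*^n)=\operatorname{tr}M^n+O(1)$. Thus $\operatorname{per}(g_*)=\log\lambda$.

Suppose $\lambda=1$, so that every strongly connected component containing an arrow is a simple cycle. Let $t\in\Sigma$ be nonwandering. By (2), an orbit that starts near $t$ and leaves $J\times\mathbb R$ falls into $N$. An orbit returning near $t$ therefore follows a path in the graph. Hence each initial word of $t$ extends to a closed path, and $t$ is one of finitely many periodic points. ∎

## Construction of a mapping with zero entropy.

To remove the entropy of $\Sigma$, we make its points drift along the lines transverse to the tree. The drift is built from Krieger's marker sets [14].

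**Lemma 2.** *Let $(\Sigma,\sigma)$ be a one-sided subshift on a finite alphabet $\mathcal A$, let $\varepsilon:\Sigma\to\{\pm1\}$ be continuous, and let $\delta>0$. There is a continuous $\psi:\Sigma\to[-\delta,\delta]$ such that every ergodic invariant probability measure of*
$$(t,x)\mapsto\big(\sigma t,\ \varepsilon(t)(x+\psi(t))\big)$$
*on $\Sigma\times\mathbb R$ has entropy zero.*

*Proof.* Put $\varepsilon^{(n)}(t)=\prod_{i<n}\varepsilon(\sigma^it)$. Define the operators $\Gamma\chi=\varepsilon\cdot(\chi\circ\sigma)$ and $S_n=1+\Gamma+\dots+\Gamma^{n-1}$. Along an orbit,
$$x_n=\varepsilon^{(n)}(t)\big(x_0+S_n\psi(t)\big).\tag{3}$$

Let $L$ be a multiple of $4$. At most $L|\mathcal A|^L$ words of length $L^2$ have a period less than $L$. List the remaining words as $w_1,w_2,\dots$. In the two-sided full shift, put $B_0=\varnothing$ and
$$B_i=B_{i-1}\cup\Big([w_i]\setminus\bigcup_{|k|<L}\sigma^kB_{i-1}\Big).$$
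The last of these sets is clopen, and visits to it are at least $L$ steps apart. Its translates by $|k|<L$ cover all the cylinders $[w_i]$. Some translate depends only on nonnegative coordinates, and so defines a clopen set $B\subset\Sigma$.

Let $\mu$ be an ergodic measure of positive entropy on $\Sigma$. By the Shannon–McMillan–Breiman theorem, the total measure of the $e^{O(L)}$ omitted cylinders of length $L^2$ tends to zero. Hence $\mu(B)\ge1/(4L)$ for all large $L$.

Let $k=k(t)\ge0$ be the first time at which the orbit of $t$ lies in $B$. Define a continuous function by
$$\chi_L(t)=\varepsilon^{(k)}(t)\min(k,L-k)\ \text{ if } k<L,\qquad \chi_L(t)=0\ \text{ otherwise}.$$
Then $|\chi_L|\le L/2$ and $|\Gamma\chi_L-\chi_L|\le1$. On the set $E_L=\{L/4<k\le L/2\}$ we have $|\Gamma^{L/4}\chi_L-\chi_L|=L/4$. For $\mu$ as above and large $L$,
$$\mu(E_L)=\tfrac L4\mu(B)\ge\tfrac1{16}.$$

Starting with $L_0=1$, put $\delta_j=2^{-j}\delta/L_{j-1}$. Choose a multiple $L_j>L_{j-1}$ of $4$ such that
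$$\delta_jL_j/4\ \ge\ j+\delta+\sum_{i<j}\delta_iL_i.$$
Set $\psi=\sum_{j\ge1}\delta_j(\Gamma-1)\chi_{L_j}$. Then $|\psi|\le\delta$ and $S_n\psi=\sum_i\delta_i(\Gamma^n-1)\chi_{L_i}$.

Take $n=L_j/4$. A term with $i<j$ has modulus at most $\delta_iL_i$. A term with $i>j$ has modulus at most $n\delta_i\le2^{-i}\delta$. Hence $|S_n\psi|\ge j$ on $E_{L_j}$.

Now let $\hat\mu$ be an ergodic invariant probability on $\Sigma\times\mathbb R$, with projection $\mu$. Choose $R$ with $\hat\mu\{|x|>R\}<1/32$. By (3) and invariance, $\mu\{|S_n\psi|>2R\}<1/16$ for every $n$. Taking $j$ large, we conclude that $\mu$ has entropy zero.

Finally, compactify the fibres to intervals. The fibre maps are monotone, so an $(n,\epsilon)$-separated subset of a fibre has $O(n/\epsilon)$ points. The entropy of $\hat\mu$ exceeds that of $\mu$ by at most the supremum of the topological entropies of the fibres [15]. This supremum is zero. ∎

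*Proof of Theorem 1(d).* Put $\delta=\eta/4$. Take $\psi$ from Lemma 2, with $\varepsilon=\varepsilon_a$ on $J_a$, and extend it to $T$ with the same bound.

Put $c_m=m^2/(m+1)^2$. Choose continuous $b_m:T\to[0,1]$ equal to $1$ on $\Sigma$ and to $0$ off $\Sigma_{m+1}$, and let
$$c=c_1+\sum_{m\ge1}(c_{m+1}-c_m)b_m.$$
Then $c=1$ on $\Sigma$, and $c\le c_m$ off $\Sigma_{m+1}$. Let $g_0$ be the resulting mapping. On $\Sigma\times\mathbb R$ it is the skew product of Lemma 2.

Consider an orbit in $\mathbb C$ that never meets $\Sigma\times\mathbb R$. If $r(z)\in\Sigma_m\setminus\Sigma_{m+1}$ with $m\ge1$, then $z$ leaves $J\times\mathbb R$ after exactly $m$ steps. By (1),
$$u(g_0^mz)\le u(z)+\delta\sum_{k=1}^mc_1\cdots c_k=u(z)+\delta\sum_{k=1}^m\frac1{(k+1)^2}\le u(z)+\delta.$$

So the orbit lies outside $J\times\mathbb R$ infinitely often. Its successive heights $u_i$ at those times satisfy $u_{i+1}\le(u_i+\delta)/2+\delta$. Thus $\limsup u_i\le3\delta<\eta$, and by (1) and (2) the orbit enters $N$.

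All recurrent points therefore lie in $\{\infty\}\cup V\cup(\Sigma\times\mathbb R)$. Lemma 2 and the variational principle give $h(g_0)=0$. ∎

## Persistence of periodic points.

We adapt Nielsen fixed point classes [16] to inverse branches. In this section $f$ is any postcritically finite inner mapping with $\#Q\ge3$. Let $\varphi_s$ be an isotopy relative to $Q$ with $\varphi_0=\mathrm{id}$, and put $g=f\varphi_1$. Let $p:\tilde X\to X=S^2\setminus Q$ be the universal covering.

**Definition 4.** An *inverse lift* of $f^n$ is a continuous map $F:\tilde X\to\tilde X$ with $f^n\circ p\circ F=p$.

The map $f^n$ is a covering over $X$, and $f^{-n}(X)\subset X$. So whenever $f^n(pz')=pz$, exactly one inverse lift sends $z$ to $z'$.

Fix small disjoint punctured discs $D_q$ about the points $q\in Q$. Call the components of $p^{-1}(D_q)$ *horoballs*. The part of a horoball lying over a smaller punctured disc is connected. We say that $z$ *tends to the cusp* of a horoball $H$ over $q$ if $z\in H$ and $pz\to q$.

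**Definition 5.** Let $y\in X\cap\operatorname{Fix}(f^n)$, and let $F$ be the inverse lift fixing a lift $\tilde y$ of $y$. The point $y$ is *peripheral* if, for some horoball, $Fz$ tends to its cusp as $z$ does. It is *persistent* if it is not peripheral, $\tilde y$ is the only fixed point of $F$, and $f^n$ has nonzero fixed point index at $y$.

Lifting isotopies through $f$, write $(f\varphi_s)^n=f^n\Phi_s$, where $\Phi_s$ is an isotopy from the identity relative to $Q$. The lifted isotopies $\tilde\Phi_s$ and $\tilde\varphi_s$ start at the identity and commute with deck transformations.

**Lemma 3.** *If $y$ is persistent, then the inverse lift $G=\tilde\Phi_1^{-1}F$ of $g^n$ has a fixed point. The sets $p(\operatorname{Fix}G)\subset\operatorname{Fix}(g^n)$ obtained from different persistent points are disjoint.*

*Proof.* Put
$$Z=\{(x,s)\in X\times[0,1]:f^n\Phi_sx=x\},\qquad Z_y=\{(pz,s):Fz=\tilde\Phi_sz\}\subset Z.$$

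Let $(x,s)\in Z$, and let $\beta$ be the local inverse of $f^n$ sending $x$ to $\Phi_sx$. Every nearby $(x',s')\in Z$ satisfies $\beta x'=\Phi_{s'}x'$. Take any lift $z$ of $x$ and the nearby lift $z'$ of $x'$. By uniqueness of lifts, $Fz=\tilde\Phi_sz$ holds exactly when $Fz'=\tilde\Phi_{s'}z'$. So $Z_y$ is open and closed in $Z$.

Suppose $Z_y$ is not compact. Then there are $z_k,s_k$ with $Fz_k=\tilde\Phi_{s_k}z_k$ and $pz_k\to q\in Q$. Necessarily $f^nq=q$. Choose a punctured disc $D'\subset D_q$ such that the component $W$ of $f^{-n}(D')$ around $q$ is a punctured disc in $D_q$.

The isotopy tracks of the points $pz_k$ shrink to $q$. So for some large $k$, the points $z_k$ and $Fz_k$ lie in the same horoball $H$, with $pz_k\in D'$ and $pFz_k\in W$. By connectedness, $F$ maps $H\cap p^{-1}(D')$ into $H\cap p^{-1}(W)$. This makes $y$ peripheral, a contradiction.

Thus $Z_y$ is compact. By homotopy invariance, the fixed point index of its slice at time $s$ is constant. The slice at $s=0$ is $\{y\}$, which has nonzero index. Hence the slice at $s=1$ is nonempty.

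If $G$ and $G'$ have fixed points over the same point of $X$, they are conjugate by a deck transformation. Then so are $F$ and $F'$, and hence $y=y'$. ∎

## Lower bounds for polynomials.

We may assume $\lambda>1$. Apply the preceding section with $g_*$ as the base map, so that $X=\mathbb C\setminus P$ and $g=g_*\varphi_1$. The use of a transverse measure to control orbits follows Handel [3].

Choose a strongly connected component of the graph with spectral radius $\lambda$. Let $(w_e)$ be its positive right eigenvector, and let $\Sigma'\subset\Sigma$ be the set of its infinite paths. The formula
$$\nu[a_1\dots a_m]=\lambda^{-m}w_{a_m^+}$$
defines a finite measure without atoms on $\Sigma'$. The map $\sigma$ multiplies this measure by $\lambda$ on each $J_a\cap\Sigma'$.

A *leaf over* $t\in\Sigma'$ is a lift of the line $\{t\}\times\mathbb R$ to $\tilde X$. Let $n_t(z,z')$ be the number of leaves over $t$ that separate $z$ from $z'$, and put
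$$\Delta(z,z')=\int n_t(z,z')\,d\nu(t).$$
The lifts of the strips $I_e\times\mathbb R$ form a locally finite disjoint family. So $\Delta$ is a finite continuous pseudometric, invariant under deck transformations.

**Lemma 4.** *Every inverse lift $F$ of $g_*$ satisfies $\Delta(Fz,Fz')\le\lambda^{-1}\Delta(z,z')$.*

*Proof.* The map $g_*$ sends the line over $t$ homeomorphically onto the line over $\sigma t$. So for a leaf $\ell$ over $t$, the set $F^{-1}(\ell)$ is a union of leaves over $\sigma t$.

If $\ell$ separates $Fz$ from $Fz'$, this union separates $z$ from $z'$. It is a locally finite union of disjoint proper lines in a plane, so one of its leaves separates $z$ from $z'$. Different leaves $\ell$ have disjoint preimages. Therefore
$$\sum_{t\in\Sigma',\ \sigma t=t'}n_t(Fz,Fz')\le n_{t'}(z,z').$$
Integrating with respect to $\nu$ in $t'$ gives the claim. ∎

Fix an edge $e$ in the chosen component. Let $N_m$ be the number of closed paths of length $m$ at $e$, so that $\limsup N_m^{1/m}=\lambda$. Fix $m$ with $N_m\ge4$.

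The set $e\cap\sigma^{-m}(I_e)$ consists of $N_m$ intervals, each mapped affinely onto $I_e$ by $\sigma^m$. Their orientations alternate, because the midpoint of $e$ separates the tree. Discard the two outermost intervals and call the rest *blocks*. Both orientations occur among the blocks.

For $n=km$, call $y\in\operatorname{Fix}(\sigma^n)$ *good* if every $\sigma^{jm}y$ lies in a block and $\sigma^n$ reverses orientation at $y$. The last block can always be chosen to give the required sign. So there are at least $(N_m-2)^{k-1}$ good points.

Each discarded interval has mass $\lambda^{-m}w_e$. Pulling back at most $m$ times shows that every point $y_i=\sigma^iy$ of a good orbit has mass at least $\kappa=\lambda^{-2m}w_e$ on each side, within its component of $I$. Hence
$$\Delta(\tilde y_i,z)\ge\kappa\quad\text{for all $z$ outside the lifted strip containing }\tilde y_i.\tag{4}$$

**Lemma 5.** *Good points are persistent.*

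*Proof.* Let $S$ be the lift of $I_e\times\mathbb R$ containing $\tilde y$. The inverse lift $F$ of $g_*^n$ that fixes $\tilde y$ acts on $S$ by
$$(t,x)\mapsto(\alpha(t),-4^nx),$$
where $\alpha$ is an affine contraction. So $y$ has nonzero index, and $\tilde y$ is the only fixed point in $S$. The map $F$ is a composition of $n$ inverse lifts of $g_*$, so it contracts $\Delta$ by $\lambda^{-n}$. By (4), it has no fixed point outside $S$.

Choose $D_q\subset r^{-1}(U)$ for $q\in P$, and take $D_\infty=\{u>1\}$. The two ends of $S$ lie in horoballs $H^+$ and $H^-$ over $\infty$.

These horoballs are distinct. Otherwise, the arc $\{y\}\times[-2,2]$ could be closed up in $D_\infty$ to a loop contractible in $X$. But $P$ has points on both sides of $e$, and the winding numbers of that loop about two such points differ by one.

Since $F$ exchanges the ends of $S$, neither $H^+$ nor $H^-$ can make $y$ peripheral.

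Any other horoball $H$ misses $S$, so $\gamma=\inf_{z\in H}\Delta(\tilde y,z)\ge\kappa$. This infimum is unchanged when $H$ is shrunk towards its cusp. Indeed, over $P$ the horoball meets no leaf, and over $\infty$ the function $\Delta(\tilde y,\cdot)$ is constant along lifted rays. If $F$ mapped a smaller horoball in $H$ into $H$, we would get $\gamma\le\lambda^{-n}\gamma$, which is impossible. ∎

*Proof of Theorem 1(a).* Lemmas 3 and 5 give $\#\operatorname{Fix}(g^{km})\ge(N_m-2)^{k-1}$. Thus $\operatorname{per}(g)\ge\frac1m\log(N_m-2)$. The upper limit of the right side over admissible $m$ is $\log\lambda$. ∎

*Proof of Theorem 1(b).* Keep $m$ fixed. Let $K\subset\mathbb C$ be a compact set containing all finite periodic points of $g$. We first show that the orbits just found stay uniformly away from $P$.

For a good point $y$, choose an $n$-periodic sequence of lifts $\tilde y_i$. Let $F_i$ be the inverse lift of $g_*$ with $F_i\tilde y_{i+1}=\tilde y_i$, and put $G_i=\tilde\varphi_1^{-1}F_i$. Uniqueness of lifts along the isotopy shows that $G_0\cdots G_{n-1}$ is the map $G$ of Lemma 3. So there is an $n$-periodic sequence $z_i$ with $z_i=G_iz_{i+1}$. It projects to a periodic orbit of $g$.

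The function $\Delta(z,\tilde\varphi_1z)$ descends to a continuous function $\omega$ on $X$. It vanishes near each $q\in P$, where the isotopy tracks stay in $D_q$. Hence $\omega\le C$ on $K\setminus P$ for some $C$. By Lemma 4,
$$\Delta(z_i,\tilde y_i)\le\omega(pz_i)+\lambda^{-1}\Delta(z_{i+1},\tilde y_{i+1}).\tag{5}$$
Periodicity gives $\Delta(z_i,\tilde y_i)\le C_1=C\lambda/(\lambda-1)$ for all $i$.

Choose $l$ with $\lambda^{-l}C_1<\kappa$. Since $g(P)\subset P$, there is an open neighbourhood $O\subset r^{-1}(U)$ of $P$ such that $\omega=0$ on $g^j(O)\cap X$ for $0\le j<l$. If $pz_i\in O$, then $l$ applications of (5) give $\Delta(z_i,\tilde y_i)<\kappa$, contradicting (4).

All these orbits therefore lie in the compact set $K'=(K\setminus O)\cap g^{-1}(K\setminus O)$. This set lies in $X$, contains no critical point, and does not depend on $y$ or $n$.

Choose $\epsilon_1>0$ such that every $\epsilon_1$-ball centred in $K'$ lies in $X$ and $g$ is injective on it. Then choose $\epsilon\le\epsilon_1$ such that the image of each such ball contains the $\epsilon$-ball about the image of its centre.

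Suppose two of our $n$-periodic orbits remain $\epsilon$-close. Lift the second one to points $z_i'$ near $z_i$. By the choice of the balls, $G_iz'_{i+1}=z'_i$, so $z_0'\in\operatorname{Fix}G$. By Lemma 3, both orbits come from the same good point.

We obtain a $(km,\epsilon)$-separated set of at least $(N_m-2)^{k-1}$ points, with $\epsilon$ independent of $k$. Hence $h(g)\ge\frac1m\log(N_m-2)$, and we conclude as in (a). ∎

## The remaining rational maps.

The next lemma is the usual balanced measure argument (compare [17]). It needs neither smoothness nor postcritical finiteness.

**Lemma 6.** *An inner mapping $g$ of degree $d\ge2$ without exceptional points has $h(g)\ge\log d$.*

*Proof.* The operator $\mathcal L\chi(z)=d^{-1}\sum_{gw=z}\deg_w(g)\,\chi(w)$ on $C(S^2)$ is positive and fixes constants. So its dual fixes a probability measure $\mu$. This measure is $g$-invariant, and
$$\mu\{w\}=d^{-1}\deg_w(g)\,\mu\{gw\}.$$

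If $\mu$ had atoms, those of maximal mass would form a finite forward invariant set of points of local degree $d$. A cycle in that set would be exceptional. So $\mu$ has no atoms, and its conditional measures on the fibres of $g$ are almost surely uniform on $d$ points.

Take a finite Borel partition $\xi$ such that $g$ is injective on each element, and let $\mathcal B$ be the Borel σ-algebra. Then
$$h(g)\ge h_\mu(g,\xi)\ge H_\mu(\xi\mid g^{-1}\mathcal B)=\log d.\qquad∎$$

*Proof of Theorem 2.* The first row of the table follows from Theorem 1.

Next let $f=z^{-d}$, for which $\operatorname{per}(f)=\log d$. Every self-map of the open annulus of degree $\pm d$ that exchanges the ends has $\operatorname{per}\ge\log d$ [7, Theorem 2]. This applies to all of $[f]$.

To construct a mapping of entropy zero, take a closed arc $I\subset S^1$ and $d$ disjoint closed arcs in its interior. Let $\sigma$ be the circle covering of degree $-d$ that maps these arcs affinely onto $I$ and maps the complementary arcs affinely onto $S^1\setminus I$. Outside a Cantor set $\Sigma$ carrying the full $d$-shift, every orbit converges to one fixed point.

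Take $\psi$ from Lemma 2 with $\varepsilon\equiv-1$, and extend it to $S^1$. The cylinder covering
$$(\theta,x)\mapsto(\sigma\theta,-x-\psi(\theta))$$
preserves orientation, has $d$ sheets and exchanges the ends. It therefore extends to a member of $[z^{-d}]$. Over the attracting fixed point of $\sigma$ it is an involution. So by Lemma 2 its entropy is zero.

Finally, let $f$ have no exceptional points. Then $\#Q\ge3$. We have $h(f)=\log d$ by [17], and Lemma 6 shows that this is the minimum. Every cycle of $f$ is repelling or superattracting. Hence $f^n$ has $d^n+1$ distinct fixed points, and $\operatorname{per}(f)=\log d$.

A fixed point $y\notin Q$ of $f^n$ is repelling and has index $1$. Its inverse lift $F$ is a holomorphic self-map of the disc $\tilde X$. By the Schwarz lemma, all $F$-orbits converge to $\tilde y$. So $y$ is persistent unless it is peripheral.

Suppose $y$ is peripheral, with the cusp lying over $q$. If $q$ were repelling, $F$-orbits starting near the cusp would tend to it. So $q$ is superattracting. Put $k=\deg_q(f^n)$. The Böttcher coordinate conjugates $f^n$ on the Fatou component of $q$ to $z^k$ on the unit disc, and this component meets $Q$ only at $q$.

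On the corresponding lift of the punctured component, $F$ has the form $\zeta\mapsto(\zeta+2\pi ij)/k$, where $\operatorname{Re}\zeta<0$ and $j\in\mathbb Z$. It preserves a horizontal half-line. Thus $y$ is the limit of a backward orbit along one of the $k-1$ fixed internal rays, and that ray determines $y$.

There are therefore at most $\sum_{q\in Q\cap\operatorname{Fix}(f^n)}\deg_q(f^n)$ peripheral points. No cycle consists entirely of points of local degree $d$, so this sum is $O(d_1^n)$ for some $1\le d_1<d$. By Lemma 3, every $g\in[f]$ satisfies
$$\#\operatorname{Fix}(g^n)\ge d^n-O(d_1^n).\qquad∎$$

*Proof of the Corollary.* A mapping with finite nonwandering set has only finitely many periodic points. By Theorem 2, this is possible only in the class of a polynomial of core entropy zero. The converse is Theorem 1(c). ∎
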